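# Higher-Order Votes for Separated Noisy Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for $k$-NN label filtering depend on the minimum distance $s$ between corrupted examples. We ask what this separation is worth to the best possible filter. We study binary classification in $\mathbb R^D$ with $n$ clean examples, an $\alpha$-Hölder label probability ($\alpha\le1$), and an unknown density bounded below on an arbitrary regular support. The corrupted examples are chosen without seeing the clean labels. For every $s\ge n^{-1/D}$ we determine, up to logarithmic factors, the minimax margin at which labels can be filtered. At $s=n^{-1/D}$ a constant fraction of the data can be corrupted, and $k$-NN can fail at constant margin for every $k$. The minimax margin nevertheless vanishes, at the rate $n^{-1/(d+2\sqrt d+O(1))}$ with $d=D/\alpha$. It is attained by a vote on products of nearby labels.

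## 1. Introduction

A classical way to clean a training set is to discard the examples that are outvoted by their neighbors (Wilson, 1972). Bahri, Jiang and Gupta (2020) analyze this filter when a corrupted set $C$ is added to $n$ clean examples. They assume only that the points of $C$ are at least $s$ apart. The relevant quantity is $ns^D$, which is roughly the number of clean examples per corrupted one. They obtain the noiseless rate when $ns^D\gtrsim n^{2/(d+2)}$, where $d=D/\alpha$, and slower rates down to $ns^D\approx n^{1/(d+1)}$. They raise the question of upper and lower bounds under noise conditions of this kind.

A vote benefits from separation only because it limits the local fraction of bad labels. Is separation worth more than that? In particular, can a filter resolve margins far below the fraction of corrupted data?

It can. A cell of diameter less than $s$ contains at most one corrupted label. That label can cancel the mean of the cell's label sum, but doing so leaves the sum skewed, and the skew reveals the true class. The adversary can cancel the skew too, by correlating its labels with the fine variation of the label probability. The learner then moves to the fifth moment, and so on. Smoothness limits how many moments can be cancelled, and the sample size limits how many can be measured. We find where these two limits meet.

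Our contributions, for $s\ge n^{-1/D}$ and under the assumptions of Section 4, are:

- A filter that votes with products of up to $2j+1$ labels. It needs no trusted data, and the adversary may see all the clean features (Theorem 1).
- A lower bound for every method, matching up to logarithmic factors for every $D$ and $\alpha$. It holds even when $C$ is fixed before the sample is drawn (Theorem 2).
- Corresponding upper and lower bounds on the excess risk under Tsybakov's condition with exponent $0<\beta\le d$ (Theorem 3).

## 2. Related Work

### 2.1 Learning with corrupted labels

**Nearest Neighbors:** The closest work is Bahri et al. (2020), whose assumptions and success criterion we adopt. Gao et al. (2016), Reeve and Kabán (2019) and Cannings et al. (2020) study $k$-NN when labels are flipped independently at random. Zhu et al. (2024) give minimax bounds for instance-dependent noise. These models do not keep the corrupted examples apart.

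**Contamination and Poisoning:** Du et al. (2018) show that Huber contamination at level $\epsilon$ forces an error of order $\epsilon$ in nonparametric regression. Zhao and Wan (2023) and Li and Neykov (2026) treat adversaries limited by the number of examples they change. Our rates can be polynomially smaller than the corrupted fraction. This is possible because independently drawn contamination contains close pairs, which separation forbids.

### 2.2 Moment methods

**Grouped Labels:** Products of labels within a group classically identify binomial mixtures (Teicher, 1963). Zhu, Song and Liu (2021) use agreement among three neighboring labels to estimate a noise transition matrix. The exponent $4j+2$ below also governs the estimation of mixtures with $j+1$ components (Heinrich and Kahn, 2018; Wu and Yang, 2020).

**Rough Nuisance Functions:** Local U-statistics, and lower bounds that couple a rough function to a nuisance, appear in Robins et al. (2008) and Kennedy et al. (2024). Our lower bound also uses moment matching, as in Lepski et al. (1999) and Wang et al. (2008), inside a hypercube construction like that of Audibert and Tsybakov (2007).

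## 3. Higher-Order Voting Algorithm

Labels take values in $\{-1,1\}$.

**Definition 1 (Label moments).** For $y\in\mathbb R^m$, let $L_y$ be the linear functional on polynomials of degree at most $m$ given by
$$L_y[u^p]=\binom mp^{-1}\sum_{|S|=p}\ \prod_{i\in S}y_i .$$
For two functionals, set $(L\otimes L')[u^pv^q]=L[u^p]\,L'[v^q]$.

Expanding the products shows that $L_y[(u-\theta)^p]$ is the average of $\prod_{i\in S}(y_i-\theta)$ over $|S|=p$. If $Y$ has independent coordinates and mean $\mu$, then $\mathbb EL_Y=L_\mu$.

**Definition 2 (Voting polynomial).** For an order $j\ge1$ and a width $\tau>0$, let
$$\Psi_\tau(u,v)=(u+v)\,\chi\Big(\frac{u-v}{\tau}\Big),\qquad \chi(z)=\sum_{i=0}^j\frac{(-z^2/2)^i}{i!}.$$

The factor $u+v$ is an ordinary vote. The factor $\chi$ is a truncated Gaussian kernel. Its role is to make the adversary's low-order effects enter through a positive definite form, so that large distortions count in favor of the correct class.

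> **Algorithm 1: Higher-Order Filtering**
>
> **Inputs:** training set, separation $s$, order $j\ge0$, group size $m\ge2j+1$, depth $H\ge2$, width $\tau_0$.
>
> 1. Partition $\mathbb R^D$ into cubic *cells* of diameter $s/2$. A cell is *full* if it holds at least $m$ examples. From each full cell $a$ select $m$ examples at random, and let $Y_a$ be their labels.
> 2. The *window* of a point $x$ is a cube of $2^H$ cells per side, with the cell of $x$ in a fixed central position. Subdivide it dyadically. A cube of level $l$ has $N_l=2^{lD}$ cells.
> 3. If $j=0$, let $T$ be the sum of all labels in the window. Otherwise set $\tau_l=2^{\alpha l}\tau_0$, $w_l=(\tau_l/\tau_H)^{2j+2}$, and
> $$T=\sum_{l=0}^H\frac{w_l}{N_lN_H}\sum_{Q\text{ of level }l}\ \sum_{\substack{a\ne b\text{ full}\\ a,b\subset Q}}(L_{Y_a}\otimes L_{Y_b})[\Psi_{\tau_l}].$$
> 4. Predict $\hat f(x)=\operatorname{sign}T$. Keep a training example if its label equals the prediction at its location.

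The inner sum is over ordered pairs. It is a square of a sum minus its diagonal, so each level takes time linear in the number of full cells.

## 4. Theoretical Analysis

The clean examples are $n$ independent draws of $(X,Y)$, where $X$ has density $p_X$ on a compact set $\mathcal X\subset\mathbb R^D$. Let $\eta(x)=\mathbb P(Y=1\mid X=x)$, let $f^*$ be the Bayes classifier, and let
$$\mathcal X^\Delta=\{x\in\mathcal X:|\eta(x)-\tfrac12|\ge\Delta\}.$$

**Assumption 1 (Regular support).** $\operatorname{Vol}(\mathcal X\cap B(x,r))\ge\omega\operatorname{Vol}(B(x,r))$ for all $x\in\mathcal X$ and $0<r<r_0$.

**Assumption 2 (Density bounded below).** $p_X\ge p_0>0$ on $\mathcal X$.

**Assumption 3 (Smoothness).** $|\eta(x)-\eta(x')|\le C_\alpha|x-x'|^\alpha$ on $\mathcal X$, where $0<\alpha\le1$.

**Definition 3 (Separated corruption).** An *$s$-separated corruption* is a finite set $C$ of labeled points whose minimum pairwise distance $S_2(C)$ is at least $s$. It may depend on the distribution, the clean features and independent randomness. It may not depend on the clean labels.

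The learner receives the unordered union of the clean sample and $C$. It knows $n$, $s$ and the constants in the assumptions.

**Definition 4 (The rate).** Let $s\ge n^{-1/D}$, $d=D/\alpha$ and $\lambda=\min\{ns^D,\ n^{1/(d+2)}\}$. Let $J$ be the least positive integer with $2J(2J+1)\ge d$. Define
$$V_j=(n\lambda^{2j})^{-\frac1{d+4j+2}},\qquad B_j=\left(\frac{(\lambda/n)^{j/d}}{\lambda}\right)^{\frac1{j+1}},\qquad \rho=\min_{0\le j\le J}\max\{V_j,B_j\}.$$

Informally, moments of order $2j+1$ cannot be measured below margin $V_j$, and they can be cancelled below margin $B_j$. The first theorem shows that these are the only obstacles. The theorems are proved in the Appendix.

**Theorem 1 (Upper bound).** Suppose Assumptions 1–3 hold. There are constants $K,n_0$, depending only on $D$ and the constants in the assumptions, with the following property. For $n\ge n_0$ and $s\ge n^{-1/D}$, run Algorithm 1 with the parameters of Appendix B. For every $s$-separated corruption, with probability at least $1-1/n$,
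$$\hat f=f^*\ \text{ on all of }\mathcal X^\Delta,\qquad \Delta=K\rho\log n .$$
On this event, a training example in $\mathcal X^\Delta$ is kept exactly when it carries the Bayes label.

The second theorem shows that the rate cannot be improved.

**Theorem 2 (Lower bound).** Fix $D$, $\alpha$ and $C_\alpha>0$. There are constants $\omega,c,n_0>0$ with the following property. Let $n\ge n_0$, $s\ge n^{-1/D}$ and $\Delta=c\rho/\log^2n$. For every learning rule $\hat f$ there are a distribution satisfying Assumptions 1–3 with $r_0=p_0=1$, a deterministic $s$-separated corruption, and a point $x\in\mathcal X^\Delta$ such that
$$\mathbb P\big(\hat f(x)\ne f^*(x)\big)\ge\tfrac14 .$$
Likewise, for every filter there are such a distribution and corruption for which, with probability at least $1/4$, it keeps a non-Bayes label or discards a Bayes label in $\mathcal X^\Delta$.

**Remark 1.** Up to logarithmic factors, the noiseless rate $V_0=n^{-1/(d+2)}$ is attainable exactly when $ns^D\gtrsim n^{1/(d+2)}$. This is the square root of the value required by Bahri et al. (2020).

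We next bound the excess risk, writing $R$ for the probability of misclassifying a clean example.

**Assumption 4 (Tsybakov condition).** $\mathbb P(X\notin\mathcal X^\Delta)\le C_\beta\Delta^\beta$ for all $\Delta>0$.

**Theorem 3 (Excess risk).** Let $0<\beta\le d$. Under the conditions of Theorem 1 and Assumption 4, Algorithm 1 satisfies
$$\mathbb ER(\hat f)-R(f^*)\le K(\rho\log n)^{1+\beta}.$$
Conversely, in the setting of Theorem 2 and with $C_\beta$ a sufficiently large constant, every learning rule satisfies
$$\mathbb ER(\hat f)-R(f^*)\ge c\,(\rho/\log^2n)^{1+\beta}$$
for some distribution obeying Assumptions 1–4 and some deterministic $s$-separated corruption. The constants may also depend on $\beta$ and $C_\beta$.

### 4.1 Impact of the separation

Ordinary voting stops at the corrupted fraction.

**Proposition 1.** Let $n^{-1/D}\le s\le1$, let $X$ be uniform on $[0,1]^D$, and let $\eta\equiv\frac12+\frac1{8ns^D}$. There is a deterministic $s$-separated corruption for which, for every $k$, the $k$-NN rule misclassifies the origin with probability at least $1/24$.

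For comparison, write $ns^D=n^u$ and $\rho=n^{-e(u)}$. Then $e(u)>u$ whenever $u<1/(d+4)$, so Algorithm 1 is polynomially better than $k$-NN in this range. For $d\le6$,
$$e(u)=\min\Big\{\frac1{d+2},\ \max\Big\{u,\ \frac{1+2u}{d+6}\Big\}\Big\}.$$
More phases appear as $d$ grows. For Lipschitz $\eta$ in dimension $12$ there are five.

| Range of $u$ | $e(u)$ | Obstacle |
|---|---|---|
| $u\ge1/14$ | $1/14$ | measuring the mean |
| $[1/16,\ 1/14]$ | $u$ | cancellation of the mean |
| $[1/25,\ 1/16]$ | $(1+2u)/18$ | measuring the third moment |
| $[1/73,\ 1/25]$ | $(1+11u)/24$ | cancellation of the third moment |
| $[0,\ 1/73]$ | $(1+4u)/22$ | measuring the fifth moment |

At $s=n^{-1/D}$, Definition 4 gives
$$\frac1{e(0)}=d+\min_{j\ge1}\max\Big\{4j+2,\ \frac dj\Big\}\in\big[d+2\sqrt d,\ d+2\sqrt d+6\big].$$
The lower estimate follows from the geometric mean of the two terms, and the upper one from $j=\lceil\sqrt d/2\rceil$. Thus reaching margin $\Delta$ takes $\Delta^{-(d+2\sqrt d+O(1))}$ examples, compared with about $\Delta^{-(d+2)}$ without corruption.

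## 5. Conclusions and Open Questions

Separation of the corrupted examples is a stronger condition than a bound on their local frequency, and higher moments of the labels extract its full minimax value when $s\ge n^{-1/D}$. We have not determined the rates for smaller $s$. Our lower bound uses a support made of many small cubes and a density that is not smooth. Assumptions 1–3 allow both, but faster rates may be possible for a convex support or a known density. It would also be useful to adapt to an unknown $s$.

## Appendix A. Preliminaries

Throughout, $n$ is large, and $c,K$ denote positive constants that may change from line to line and do not depend on $n$ or $s$. Let $g=2\eta-1$ be the mean of a clean label.

If $ns^D>\lambda$, decrease $s$ until $ns^D=\lambda$. This is harmless for the upper bound, and in this case the lower bound will use no corruption. Since $1\le\lambda\le1/V_0$,
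$$s^\alpha\le V_0^{1+1/d}\le V_0\le\lambda^{-1}\le\lambda^{-1/2}.\tag{1}$$
We have
$$V_j^{d+4j+2}=V_0^{d+2}(\lambda^{-1/2})^{4j},\qquad B_j^{j+1}=\lambda^{-1}s^{\alpha j}.$$
By (1), $V_j$ is nondecreasing in $j$ and $B_j$ is nonincreasing.

Next, $B_J\le V_J$. Indeed, $\log(B_J/V_J)$ is affine in $\log\lambda$. It is nonpositive at $\lambda=1$ because $J(4J+2)\ge d$. It is nonpositive at $\lambda=1/V_0$ because there $B_J\le B_0=V_0\le V_J$.

Let $j_*$ be the least $j$ with $B_j\le V_j$, and set $B_{-1}=\infty$. Monotonicity gives
$$\rho=\min\{V_{j_*},B_{j_*-1}\},\qquad V_0\le\rho\le n^{-1/(d+4J+2)}.\tag{2}$$

## Appendix B. Proofs of the Upper Bounds

**Parameters.** Let $j$ attain the minimum in Definition 4. Set
$$m=\max\{2j+1,\lfloor c_0\lambda\rfloor\},\qquad M=K_0\log n,\qquad \tau_0=2C_\alpha Ms^\alpha,$$
where $c_0$ is fixed in Lemma 4 and $K_0\ge1$ in Lemma 2. Let $H$ be the least integer with $\tau_H=2^{\alpha H}\tau_0\ge\rho\log n$. If $m\tau_H>1$, reset $j$ to $0$.

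We have $m\asymp\lambda$ and $\tau_H\le2\rho\log n\le1$. By (1) and (2), the side $h$ of a window and its number of cells satisfy
$$h^\alpha\asymp\rho,\qquad N_H\asymp n\rho^d/\lambda\ge n^{1/(d+2)}.\tag{3}$$
Also $2^{\alpha H}\le1/(2C_\alpha s^\alpha)$, so $H+1\le K\log n$ with $K$ independent of $K_0$.

Extend $g$ to a function $\mathbb R^D\to[-1,1]$ with Hölder constant $2C_\alpha$. Its oscillation on a cube of level $l$ is at most $\tau_l/M$.

In the four lemmas below we assume $j\ge1$, and hence $m\tau_H\le1$.

**Lemma 1 (Positivity).** There are $c_1>0$ and $K_1\ge1$, depending only on $j$, with the following property. Let $L$ be a real linear functional on polynomials of degree at most $2j+1$. Let $\theta\ge K_1\tau$ and $\xi_p=L[(u-\theta)^p]/\tau^p$ for $0\le p\le2j+1$. Then
$$\theta\Big(c_1\sum_{p\le j}\xi_p^2-K_1\sum_{p>j}\xi_p^2\Big)\le(L\otimes L)[\Psi_\tau]\le K_1\theta\sum_p\xi_p^2 .$$

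*Proof.* Substituting $u=\theta+\tau u'$ and $v=\theta+\tau v'$ gives
$$\Psi_\tau=2\theta\,\chi(u'-v')+\tau\,(u'+v')\chi(u'-v').$$
Hence $(L\otimes L)[\Psi_\tau]=2\theta F(\xi)+\tau F'(\xi)$, where $F$ and $F'$ are quadratic forms depending only on $j$. For a standard normal $\zeta$,
$$\chi(u'-v')=\sum_{p+q\le2j}\mathbb E\,\frac{(\mathrm i\zeta u')^p(-\mathrm i\zeta v')^q}{p!\,q!}.$$
So on the subspace where $\xi_p=0$ for all $p>j$,
$$F(\xi)=\mathbb E\Big|\sum_{p\le j}\xi_p\frac{(\mathrm i\zeta)^p}{p!}\Big|^2,$$
which is positive definite. Applying Young's inequality to the cross terms gives $F(\xi)\ge c\sum_{p\le j}\xi_p^2-K\sum_{p>j}\xi_p^2$ for all $\xi$. Finally $|F|,|F'|\le K|\xi|^2$, and both claims follow when $K_1$ is large. ∎

For Lemmas 2 and 3, condition on the features, on $C$, and on the selection in step 1. The selected labels are then independent. Write $\mu_a=\mathbb EY_a$. Every coordinate of $\mu_a$, with at most one exception, is a value of $g$ in the cell $a$.

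Fix $x\in\mathcal X$ with $\gamma:=g(x)\ge2K_1\tau_H$, and let $\nu$ be the fraction of cells in its window that are full.

**Lemma 2 (Mean).** If $K_0$ is a sufficiently large constant, then
$$\frac{\mathbb ET}{\gamma}\ge c\nu^2-K(H+1)\left(\frac{\tau_0^{2j}}{m^2\tau_H^{2j+2}}+\frac1{N_Hm^2\tau_H^2}\right).$$

*Proof.* For a cube $Q$ of level $l$, let $\theta_Q$ be the value of $g$ at its center. Then $\gamma/2\le\theta_Q\le3\gamma/2$, and in particular $\theta_Q\ge K_1\tau_l$.

Let $a\subset Q$ be full. A fraction $p/m$ of the $p$-subsets contain any given coordinate. So for $1\le p\le2j+1$,
$$\frac{|L_{\mu_a}[(u-\theta_Q)^p]|}{\tau_l^p}\le1+\frac{2p}{m\tau_l}\le\frac K{m\tau_l}.\tag{4}$$
The same bound holds for $p=0$, since $m\tau_l\le1$.

Define
$$L_Q=\frac1{N_l}\sum_{a\subset Q\text{ full}}L_{\mu_a},\qquad \xi_p(Q)=\frac{L_Q[(u-\theta_Q)^p]}{\tau_l^p}.$$
Averaging over all cubes of level $l$ in the window, put
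$$A_l=\operatorname{avg}_Q\sum_{p\le j}\xi_p(Q)^2,\qquad Z_l=\operatorname{avg}_Q\sum_{p=j+1}^{2j+1}\xi_p(Q)^2 .$$
Distinct cells are independent. Adding and subtracting the diagonal gives
$$\mathbb ET=\sum_lw_l\operatorname{avg}_Q(L_Q\otimes L_Q)[\Psi_{\tau_l}]-\sum_l\frac{w_l}{N_lN_H}\sum_{a\text{ full}}(L_{\mu_a}\otimes L_{\mu_a})[\Psi_{\tau_l}].$$
Let $S=\sum_lw_lA_l$. By Lemma 1 and (4),
$$\frac{\mathbb ET}\gamma\ge cS-K\sum_lw_lZ_l-K\sum_l\frac{w_l}{N_lm^2\tau_l^2}.\tag{5}$$
The last sum is geometric, so it is at most $H+1$ times the sum of its first and last terms. These are the two error terms in the statement.

It remains to bound $\sum_lw_lZ_l$. We show that high moments at one level are controlled by low moments at finer levels. If $Q$ has level $l+1$, then $L_Q$ is the average of $L_{Q'}$ over its $2^D$ children. Hence
$$\xi_q(Q)=\operatorname{avg}_{Q'}\sum_{p\le q}\binom qp\Big(\frac{\theta_{Q'}-\theta_Q}{\tau_{l+1}}\Big)^{q-p}2^{-\alpha p}\,\xi_p(Q').$$
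For $q>j$, the term $p=q$ has coefficient at most $2^{-\alpha(j+1)}$. Every other coefficient is at most $K/M$ in absolute value. The inequalities of Jensen and Minkowski give
$$\sqrt{Z_{l+1}}\le2^{-\alpha(j+1)}\sqrt{Z_l}+\frac KM\big(\sqrt{Z_l}+\sqrt{A_l}\big).$$
Since $w_{l+1}=2^{2\alpha(j+1)}w_l$, the numbers $z_l=\sqrt{w_lZ_l}$ satisfy
$$z_{l+1}\le\Big(1+\frac KM\Big)z_l+\frac KM\sqrt{w_lA_l}.$$
Iterating and using Cauchy–Schwarz, $z_l\le e^{KH/M}\big(z_0+KM^{-1}\sqrt{HS}\big)$. For $M\ge H+1$ this yields
$$\sum_lw_lZ_l\le K(H+1)z_0^2+K\frac{(H+1)^2}{M^2}S.$$
Choose $K_0$ so large that the last term uses at most half of $cS$ in (5). By (4),
$$z_0^2\le\frac{Kw_0}{m^2\tau_0^2}=\frac{K\tau_0^{2j}}{m^2\tau_H^{2j+2}}.$$
Finally $S\ge A_H\ge\nu^2$, because $\xi_0=\nu$ for the window itself. ∎

**Lemma 3 (Deviation).** With conditional probability at least $1-n^{-3}$,
$$\frac{|T-\mathbb ET|}\gamma\le K\sqrt{\frac{(\log n)^{2j+1}}{N_H(m\tau_H^2)^{2j+1}}}.$$

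*Proof.* The statistic $T=T(Y)$ is a multi-affine polynomial of degree at most $2j+1$ in the selected labels, so $\mathbb ET=T(\mu)$. Let $Y'=\mu+2\varepsilon$, where $\varepsilon$ consists of independent uniform signs.

The coordinates of $Y-\mu$ are independent, centered, and lie in $[-2,2]$. For $q\ge2$ the function $|T(\cdot)-T(\mu)|^q$ is convex in each coordinate. Replacing one coordinate at a time gives
$$\|T(Y)-T(\mu)\|_q\le\|T(Y')-T(\mu)\|_q .$$
A polynomial $P$ of degree $r$ in uniform signs satisfies $\|P\|_q\le(q-1)^{r/2}\|P\|_2$ (Bonami, 1970). By Markov's inequality with $q=3\log n$, it therefore suffices to show
$$\operatorname{Var}T(Y')\le K\gamma^2N_H^{-1}(m\tau_H^2)^{-(2j+1)}.\tag{6}$$

In each full cell, $\sum_i|\mu_{a,i}-\gamma|\le m\tau_H+2\le3$. Expand $\sum_{|S|=p}\prod_{i\in S}(Y'_{a,i}-\gamma)$ in monomials of $\varepsilon$, for $p\le 2j+1$. There are at most $Km^p$ monomials, and each has coefficient at most $3^p$. Thus
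$$\big\|L_{Y'_a}[(u-\gamma)^p]\big\|_2\le Km^{-p/2}.$$
Now expand $\Psi_{\tau_l}$ around $(\gamma,\gamma)$. Since $m\tau_l^2\le1$, independence gives, for $a\ne b$,
$$\big\|(L_{Y'_a}\otimes L_{Y'_b})[\Psi_{\tau_l}]\big\|_2\le K(\gamma+m^{-1/2})(m\tau_l^2)^{-j}.$$

Let $T_a$ be the sum of the terms of $T(Y')$ that involve cell $a$. There are at most $2N_l$ of them at level $l$. Moreover,
$$w_l(m\tau_l^2)^{-j}=(\tau_l/\tau_H)^2(m\tau_H^2)^{-j},\qquad \gamma+m^{-1/2}\le2\gamma(m\tau_H^2)^{-1/2}.$$
Summing over $l$ gives $\|T_a\|_2\le K\gamma N_H^{-1}(m\tau_H^2)^{-j-1/2}$. The Efron–Stein inequality gives $\operatorname{Var}T(Y')\le\sum_a\|T_a\|_2^2$, which proves (6). ∎

**Lemma 4 (Occupancy).** For a suitable $c_0>0$, the window of any fixed $x\in\mathcal X$ has $\nu\ge c$ with probability at least $1-n^{-3}$.

*Proof.* The window contains $B(x,h/4)$, so $\mathcal X$ fills a constant fraction of it by Assumption 1. Hence $\mathcal X$ fills a constant fraction of each of at least $cN_H$ cells. By Assumption 2, each of these cells has probability at least $c_0\lambda/n$ for some constant $c_0>0$.

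The clean count in such a cell is at least $\lfloor c_0\lambda\rfloor$ with probability at least $1/2$. Since $\lambda\ge1$, it is also at least $2j+1$ with probability bounded below by a constant. Whichever of these two numbers equals $m$, the cell has $m$ clean examples with probability at least $c$.

Increasing functions of distinct multinomial counts are negatively associated and obey Hoeffding's inequality (Dubhashi and Ranjan, 1998). The failure probability is therefore at most $e^{-cN_H}$, which is at most $n^{-3}$ by (3). ∎

**Proof of Theorem 1.** Suppose first that $j\ge1$. Since $\tau_H\ge\rho\log n$ and $\rho\ge B_j$,
$$(H+1)\frac{\tau_0^{2j}}{m^2\tau_H^{2j+2}}\le K(\log n)^{2j+1}\Big(\frac{B_j}{\tau_H}\Big)^{2j+2}\le\frac K{\log n}.$$
By (3) and $\rho\ge V_j$,
$$N_Hm^2\tau_H^2\ge N_H(m\tau_H^2)^{2j+1}\ge c\,n\lambda^{2j}\rho^{d+4j+2}(\log n)^{4j+2}\ge c(\log n)^{4j+2}.$$
Lemmas 2–4 now show that $T>0$ with probability at least $1-2n^{-3}$ whenever $g(x)\ge4K_1\rho\log n$.

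Suppose instead that $j=0$, either initially or after the reset. In both cases $1/\lambda\le K\rho\log n$. With probability at least $1-n^{-3}$ the window contains $N\ge cn\rho^d\ge c\rho^{-2}$ clean examples. It then contains at most $N_H\le KN/\lambda$ corrupted ones. By Hoeffding's inequality, outside a further event of probability $n^{-3}$,
$$T/N\ge g(x)-K\rho-K\rho\sqrt{\log n}-K/\lambda .$$
This is positive when $g(x)$ exceeds a large constant times $\rho\log n$.

Negative $g(x)$ is symmetric, because $T$ is odd in the labels. The prediction depends only on the cell of $x$, and $g$ has constant sign on any cell that meets $\mathcal X^\Delta$. At most $Ks^{-D}\le Kn$ cells meet $\mathcal X$, since their $s$-neighborhoods have bounded overlap and each has probability at least $cs^D$. A union bound completes the proof. ∎

**Proof of the upper bound in Theorem 3.** The excess risk is $\int|g|\,\mathbf 1[\hat f\ne f^*]\,p_X$. On the event of Theorem 1 it is at most $2C_\beta\Delta^{1+\beta}$. The complementary event contributes at most $1/n\le V_0^{1+d}\le\rho^{1+\beta}$. ∎

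## Appendix C. Proofs of the Lower Bounds

Take $j=j_*$, so that $\rho\le V_j$ and $\rho\le B_{j-1}$ by (2). Fix $0<\beta\le d$, taking $\beta=d$ for Theorem 2. Set
$$\gamma=\frac{\epsilon\rho}{\log^2n},\qquad \kappa=\min\Big\{C_\alpha,\frac1{2\sqrt D}\Big\}.$$
Here $\epsilon>0$ is a small constant, chosen last. Until then, the constants $c,K$ do not depend on it.

### C.1 Cancelling odd moments with one label

For $j\ge1$, let $\delta=\kappa s^\alpha/j$ and let $G$ be uniform on $\{\gamma+i\delta:0\le i<j\}$. By (1) and (2), $\delta=o(\gamma)$, so $\gamma\le G\le2\gamma$. For $j=0$, let $G=\gamma$.

**Lemma 5.** Let $j\ge1$. There is a function $\phi(z,G)$, affine in $z$, such that for all $z\ge0$:

1. $|\phi(z,G)|\le K(z+1)\gamma(\gamma/\delta)^{j-1}$.
2. $r\,\mathbb E[G^{r-1}\phi(z,G)]=-(z+1-r)\,\mathbb EG^r$ for odd $r\le2j-1$.
3. $|\mathbb E[G^{r-1}\phi(z,G)]|\le K(z+1)(3\gamma)^r$ for all odd $r$.

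*Proof.* The variable $U=(G/\gamma)^2$ takes $j$ values in $[1,4]$, at least $\delta/\gamma$ apart. Define a linear functional on polynomials of degree less than $j$ by
$$\mathcal L_z[u^i]=-\frac{z-2i}{2i+1}\,\gamma^{-2i}\,\mathbb EG^{2i+1},\qquad0\le i<j.$$
These values are at most $K(z+1)\gamma$ in absolute value. Set $\phi(z,G)=j\,\mathcal L_z[\ell_U]$, where $\ell_U$ is the Lagrange basis polynomial of the node $U$. Its coefficients are at most $K(\gamma/\delta)^{j-1}$, which proves part 1.

For any function $\psi$, the expectation $\mathbb E[\psi(U)\phi(z,G)]$ equals $\mathcal L_z$ applied to the polynomial interpolating $\psi$ at the nodes. Taking $\psi(u)=u^i$ with $i<j$ proves part 2.

For general $i$, a divided difference of $u^i$ of order $p$ on $[1,4]$ is at most $\binom ip4^i\le8^i$. By Newton's formula, the interpolant has coefficients at most $K8^i$. Hence $|\mathbb E[G^{2i}\phi]|\le K(z+1)8^i\gamma^{2i+1}$, which proves part 3. ∎

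### C.2 The construction

**Support.** Let $q=\lfloor\frac12(\kappa/(4\gamma))^{1/\alpha}\rfloor$ and $h=1/(2q)$. Then $h^\alpha\asymp\gamma$ and $4\gamma\le\kappa h^\alpha$. The *blocks* are the cubes $2hv+[0,h]^D$ with $v\in\{0,\dots,q-1\}^D$.

Let $t=\lfloor h/(2s(\log n)^{2/D})\rfloor$, which tends to infinity by (1) and (2), and let $s_1=h/(2t)\ge s$. In each block place $t^D$ cubes of side $s_1$ on a grid of spacing $2s_1$. Call these *islands*, and let $\mathcal X$ be their union. Distinct islands are at least $s$ apart, and distinct blocks are at least $h$ apart.

The set $\mathcal X$ is the $D$-fold product of a subset of $[0,1]$. An interval of radius $r\le1$ centered in that subset meets it in length at least $r/16$. To check this, use one island if $r\le4s_1$, periodicity inside one block if $4s_1<r\le4h$, and periodicity of the blocks otherwise. Thus Assumption 1 holds with $r_0=1$ and $\omega$ depending only on $D$.

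Let $\Lambda=n/(qt)^D\asymp\lambda\log^2n$ be the average number of clean examples per island. The inequalities $\rho\le V_j$ and $\rho\le B_{j-1}$ give, respectively,
$$t^D(\Lambda\gamma^2)^{2j+1}\le K\epsilon,\tag{7}$$
$$\Lambda\gamma\le\Lambda\gamma(\gamma/\delta)^{j-1}\le K\epsilon\qquad(j\ge1).\tag{8}$$
For small $\epsilon$, Lemma 5 and (8) imply $|\phi(z,G)|\le\frac12$ for $0\le z\le3\Lambda$.

**Distribution.** Let $q_0=\lceil q\gamma^{\beta/D}\rceil$. Call the blocks and islands inside $A=[0,q_0/q]^D$ *active*. Since $\beta\le d$,
$$\gamma^\beta\le(q_0/q)^D\le K\gamma^\beta .$$
Draw the following independently:

- a uniform sign $\sigma_v$ for each active block $v$;
- a copy $G_a$ of $G$ for each active island $a$;
- for each active island, a variable $\Gamma_a$ with the Gamma law of shape $\Lambda$ and rate $1$, conditioned on $[\Lambda/2,2\Lambda]$.

An active island $a$ in block $v$ receives mass $\Gamma_a/n$, spread uniformly, and has $g=\sigma_vG_a$. The remaining mass is spread uniformly over the inactive islands, where $g(x)=\gamma+\kappa\operatorname{dist}(x,A)^\alpha$. Note that $|g|\le1$.

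The density lies between $4^D/2$ and $2\cdot4^D$, so Assumption 2 holds with $p_0=1$.

The function $g-\kappa\operatorname{dist}(\cdot,A)^\alpha$ is constant on islands. It varies by at most $\kappa s^\alpha$ within a block, and by at most $4\gamma\le\kappa h^\alpha$ overall. So $g$ has Hölder constant $2\kappa$, and Assumption 3 holds.

Finally, $|g|\ge\gamma$ on $\mathcal X$, and for $\gamma\le u\le1$,
$$\mathbb P(|g(X)|<u)\le K\big(q_0/q+(u/\kappa)^{1/\alpha}\big)^D\le Ku^\beta .$$
This gives Assumption 4.

**Corruption.** If $j=0$, let $C$ be empty. Otherwise place one uniformly distributed point in each active island $a$, with a random label of mean
$$\sigma_v\,\phi(2\Gamma_a-\Lambda,\ G_a).$$
The set $C$ is $s$-separated. Given the distribution, it is independent of the clean sample. A lower bound on average over this construction therefore holds for some fixed distribution and some fixed $C$.

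### C.3 The signs cannot be recovered

**Lemma 6.** For small $\epsilon$ and large $n$, and for each active block $v$, the laws of the training set given $\sigma_v=1$ and given $\sigma_v=-1$ are at total variation distance at most $1/4$.

*Proof.* **Step 1: Poisson counts.** Given the distribution, the number of clean examples in active islands is $\operatorname{Bin}(n,\pi)$ with $\pi\le K\gamma^\beta=o(1)$. This law is within total variation $\pi$ of $\operatorname{Poi}(n\pi)$ (Barbour and Hall, 1984). At cost $o(1)$, we may therefore give the active islands independent $\operatorname{Poi}(\Gamma_a)$ clean counts.

The inactive data can be generated from the total number of points in active islands, by a rule that involves none of the random parameters. They carry no further information. Given the signs, the active islands are independent, so only the $t^D$ islands of block $v$ matter.

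Consider one such island, with sign $\sigma$ and clean count $m$. All its points, including the corrupted one, have independent uniform positions that are independent of the labels. Its data are thus equivalent to $m$ together with the labels in random order. The law of $m$ does not depend on $\sigma$.

If $j=0$, the squared Hellinger distance between the two laws of the island is at most $K\gamma^2\,\mathbb Em\le K\Lambda\gamma^2$, and we go to Step 4. Assume now that $j\ge1$.

**Step 2: Dependence on the count.** Given $m$, $G$ and $\sigma$, the labels are independent. The clean ones have mean $\sigma G$. Since $\phi$ is affine, the corrupted one has mean $\sigma\phi(\tilde m,G)$, where $\tilde m=\mathbb E[2\Gamma-\Lambda\mid m]$.

Without the truncation of $\Gamma$, its posterior would be Gamma with shape $\Lambda+m$ and rate $2$, and we would have $\tilde m=m$ exactly. The adversary can thus act as though it knew the count.

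To account for the truncation, let $W=2\Gamma-\Lambda-m$. In the untruncated model $\mathbb EW^2=2\Lambda$, and $\mathbb E[W\psi(m)]=0$ for every $|\psi|\le1$. The discarded event has probability at most $2e^{-c\Lambda}$. By Cauchy–Schwarz, $|\mathbb E[W\psi(m)]|\le Ke^{-c\Lambda}$ in the truncated model. Taking $\psi=\operatorname{sign}(\tilde m-m)$ gives
$$\mathbb E|\tilde m-m|\le Ke^{-c\Lambda}.$$

Modify the law of the island as follows. If $m\le3\Lambda$, give the corrupted label mean $\sigma\phi(m,G)$. If $m>3\Lambda$, make all labels uniform. The slope of $\phi$ is at most $1$ in absolute value, and $\mathbb P(m>3\Lambda)\le e^{-c\Lambda}$. So this changes the law by at most $Ke^{-c\Lambda}$ in total variation. There are at most $n$ islands and $\Lambda\ge c\log^2n$, so the total cost is $o(1)$.

**Step 3: One island.** Fix $m\le3\Lambda$. Let $f_\sigma$ be the density of the randomly ordered labels with respect to the uniform law on $\{-1,1\}^{m+1}$. By (8), for small $\epsilon$,
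$$f_\sigma\ge\tfrac12(1-2\gamma)^m\ge\tfrac14 .$$
A set of $r$ positions contains the corrupted label with probability $r/(m+1)$. Its Fourier coefficient in $f_\sigma$ is therefore $\sigma^ra_r$, where
$$a_r=\frac{m+1-r}{m+1}\,\mathbb EG^r+\frac r{m+1}\,\mathbb E[G^{r-1}\phi(m,G)].$$
The even coefficients do not depend on $\sigma$. By Lemma 5, $a_r=0$ for odd $r\le2j-1$, and $|a_r|\le K(6\gamma)^r$ for all odd $r$. Parseval's identity gives
$$\big\|\sqrt{f_+}-\sqrt{f_-}\big\|_2^2\le\|f_+-f_-\|_2^2\le K\sum_{r\ge2j+1}\binom{m+1}r(6\gamma)^{2r}\le K(\Lambda\gamma^2)^{2j+1}.$$

**Step 4: The block.** Squared Hellinger distance is subadditive over independent islands. By (7), it is at most $K\epsilon$ for the whole block. The total variation distance is therefore at most $\sqrt{K\epsilon}+o(1)$, which is at most $1/4$ for small $\epsilon$ and large $n$. ∎

**Proof of Theorem 2.** By Lemma 6, any estimate of $\sigma_v$ is wrong with probability at least $3/8$. A point $x$ in an island of block $v$ lies in $\mathcal X^{\gamma/2}$ and has $f^*(x)=\sigma_v$. This proves the first claim.

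A filter that is correct on $\mathcal X^{\gamma/2}$ reveals $\sigma_v$ as soon as the block contains a training example. That happens with probability $1-o(1)$, which proves the second claim. ∎

**Proof of the lower bound in Theorem 3.** The active islands have total volume at least $4^{-D}\gamma^\beta$. On them $p_X\ge4^D/2$ and $|g|\ge\gamma$, and each point is misclassified with probability at least $3/8$. By Fubini's theorem, the average excess risk is at least $\frac3{16}\gamma^{1+\beta}$. ∎

### C.4 The limit of ordinary voting

**Proof of Proposition 1.** Let $C=s\mathbb Z^D\cap[0,1]^D$, with every label equal to $-1$. Let $B$ be a closed ball centered at the origin. Rounding coordinates down to the grid maps $B\cap[0,1]^D$ into $B\cap C$, so $|B\cap C|\ge\mathbb P(X\in B)/s^D$.

The empirical distribution function $F_n$ of a uniform sample on $[0,1]$ satisfies $F_n(u)\le2u$ for all $u$ with probability $1/2$ (Daniels, 1945). So with probability $1/2$, every such ball contains at most $2n\,\mathbb P(X\in B)$ clean points. On this event, the conditional mean of the vote in the $k$-NN ball $B$ is at most
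$$\frac{2n\,\mathbb P(X\in B)}{4ns^D}-|B\cap C|\le-\tfrac12|B\cap C|<0.$$

Given the features, the centered vote $W$ satisfies $\mathbb EW^4\le3(\mathbb EW^2)^2$, because $\eta\in[1/2,5/8]$. Hölder's inequality gives
$$\mathbb EW_-=\tfrac12\mathbb E|W|\ge\sqrt{\mathbb EW^2/12}.$$
By Cauchy–Schwarz, $\mathbb P(W\le0)\ge1/12$, and this is trivial when $W=0$. The vote is therefore negative with probability at least $1/24$. ∎
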